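# A SHORT PROOF THAT PROBABILISTIC BISECTION FINDS THE ROOT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic bisection searches for a root by querying a noisy oracle at the median of a belief density. Waeber, Frazier, and Henderson showed that the medians converge almost surely to any fixed root, even when the accuracy of the oracle varies with location and falls to 1/2 at the root. We prove this theorem by comparing the masses of two nested intervals that end at the root. The logarithm of their ratio is nonnegative, never rises on average, and falls on average by a definite amount at each distant query on their side. The same one-step calculation gives short proofs of the concentration and rate results for constant accuracy.

## 1 INTRODUCTION

Bisection locates the sign change $x^*$ of a function by repeatedly halving an interval. In the *stochastic root-finding problem* an observed sign may be wrong, so neither half can safely be discarded. The *probabilistic bisection algorithm* of Horstein (1963) keeps a density on the whole interval, queries at its median, and shifts mass in the direction of the answer.

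Waeber, Frazier, and Henderson (2011a), henceforth WFH, study this algorithm when the probability $p(x)$ of a correct answer depends on the query point $x$. Their main convergence theorem, Theorem 2 both there and here, says that the medians converge almost surely to $x^*$. Two features make this delicate. When $p(\cdot)$ varies, the density is not a true posterior, so Bayesian consistency arguments do not apply directly. Moreover, the density need not concentrate at the root (WFH, Proposition 4).

Later work deals mainly with rates. Waeber, Frazier, and Henderson (2013) obtain a geometric rate for constant $p$ and a random root. Frazier, Henderson, and Waeber (2019) obtain one for a fixed root, when the update uses a constant lower bound on an unknown accuracy. Their proof has nine lemmas and uses stopped supermartingales, a decomposition into excursions, and stochastic domination. A recent paper (ICML 2026) derives a geometric rate from the oscillation of the queries about the root.

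Our proof borrows two ideas. Tracking the weight of a set containing the root goes back to Burnashev and Zigangirov (1974), and a version of the logarithmic drift formula in Lemma 1 appears in Gretta and Price (2024, proof of Lemma 3.1). Conditioning on one side of the root is due to Frazier, Henderson, and Waeber (2019, Lemma 2), who put the same ratio of masses into a stopped supermartingale. Theirs is the closest earlier argument.

The observation made here is that the logarithm of this ratio is a supermartingale *without stopping*, for *every* accuracy function, and that its drift pays for every distant query. Convergence then follows from a telescoping sum. No excursions, concentration inequalities, or martingale convergence theorems are needed.

WFH defer their proofs to a technical report (Waeber, Frazier, and Henderson 2011b). We have not seen that report, and we know the 2026 paper only from its abstract, so our comparison of proofs is with the 2019 argument.

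## 2 PROBLEM STATEMENT

The model is that of WFH.

- The root $x^*\in(0,1)$ is fixed and unknown. The only exception is Theorem 1, which concerns the *Bayesian setting*, where the root is a random variable $X^*$ with density $f_0$.
- The accuracy $p:(0,1)\to[1/2,1]$ satisfies $p(x^*)=1/2$ and $p(x)>1/2$ for $x\ne x^*$. No continuity or monotonicity is assumed.
- A query at $X_n$ reveals $p_n:=p(X_n)$ and returns a direction $Y_n$. When $X_n\neq x^*$, the direction is correct if and only if $U_n<p_n$, where $U_0,U_1,\ldots$ are iid uniform on $(0,1)$.

In the *constant $p$ case*, $p(x)=p$ for all $x\ne x^*$. Logarithms are to base 2, and $0\log 0=0$. Write $q=1-p$, $q_n=1-p_n$, and
$$r(p):=p\log(2p)+q\log(2q).$$
The function $r$ is strictly increasing on $[1/2,1]$, and $r(1/2)=0$.

## 3 PROBABILISTIC BISECTION ALGORITHM

### 3.1 Algorithm Description

Start with any density $f_0$ that is positive on $(0,1)$. Let $\mu_n$ and $F_n$ be the measure and distribution function of $f_n$. For $n=0,1,\ldots$:

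1. Query at the median $X_n$ of $f_n$.
2. If $p_n=1/2$, the root has been found and the search stops. In that case put $X_m=x^*$ and $f_m=f_n$ for all $m\ge n$.
3. Otherwise obtain $f_{n+1}$ by multiplying $f_n$ by $2p_n$ on the side of $X_n$ indicated by $Y_n$, and by $2q_n$ on the other side.

A zero multiplier occurs only when $p_n=1$, and then it falls on the side without the root. The support of $f_n$ is therefore an interval with $x^*$ in its interior, and $f_n$ is positive on that interior. In particular, the median is unique, and every nondegenerate interval whose closure contains $x^*$ has positive mass.

The following result explains the choice of the median. It is not used later, and a short proof is given in Appendix A.

**Theorem 1** (WFH, Theorem 1) *In the Bayesian setting with constant $p$, querying at the posterior median minimizes the expected posterior entropy after $N$ queries, for every $N$.*

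### 3.2 Algorithm Analysis

The main theorem is the following.

**Theorem 2** (WFH, Theorem 2) *If $\inf\{p(x):|x-x^*|\ge\delta\}>1/2$ for every $\delta>0$, then $X_n\to x^*$ almost surely.*

The theorem covers every root and every positive prior. Section 4 proves it through a stronger, quantitative statement: for any accuracy function and any $a\in(0,x^*)$,
$$\mathbb E\sum_{n=0}^\infty r(p_n)\,\mathbb 1\{X_n\le a\}\;\le\;\log\frac{F_0(x^*)}{F_0(x^*)-F_0(a)}. \tag{1}$$

The remaining results concern constant accuracy and are proved in Appendix A.

**Theorem 3** (WFH, Theorems 5 and 6)

*(i) Let $A=[x^*-\delta,x^*+\delta]\subseteq(0,1)$ with $\delta>0$, and suppose $p(\cdot)=p>1/2$ outside $A$. Then $\tau=\inf\{n\ge0:X_n\in A\}$ satisfies $\mathbb E[\tau]\le-\log\mu_0(A)/r(p)$.*

*(ii) Suppose $p$ is constant and $f_0$ is bounded away from zero near $x^*$. Then $M_n=\min_{m\le n}|X_m-x^*|$ satisfies $c^nM_n\to0$ almost surely whenever $0\le c<2^{r(p)}$.*

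WFH state (i) for the uniform prior, where $\mu_0(A)=2\delta$, and do not restate the prior in (ii). Some condition on it is necessary there, as Appendix A explains.

**Theorem 4** *Suppose $p$ is constant, and let $x^*\in(0,1)$ be arbitrary.*

*(i) Almost surely, either the search stops at $x^*$, or $F_n(x)\to\mathbb 1\{x\ge x^*\}$ for all $x\ne x^*$.*

*(ii) Under the uniform prior, $\mathbb E|X_n-x^*|\le C\rho^n$, where $C<\infty$ and $\rho\in(0,1)$ depend only on $p$. Hence $c^n|X_n-x^*|\to0$ almost surely for $1<c<1/\rho$.*

Part (i) extends Theorem 3 of WFH from almost every root to every root. Part (ii) is the geometric convergence that WFH left open and that the later papers cited above established in various forms.

## 4 PROOF OF THE MAIN THEOREM

Let $\mathscr F_n$ be generated by the first $n$ answers. The *drift* of a process $Z$ at time $n$ is $\mathbb E[Z_{n+1}-Z_n\mid\mathscr F_n]$. There are at most $2^n$ histories at time $n$, so expectations at a fixed time are finite sums.

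When $X_n\ne x^*$, call the side of $X_n$ containing $x^*$ the *root side*. For an interval $S$ of positive mass, let $t_n(S)$ be the fraction of $\mu_n(S)$ that lies on the root side.

**Lemma 1** *When $X_n\ne x^*$, the drift of $\log\mu_n(S)$ is $G_{p_n}(t_n(S))$, where $G_p$ is strictly increasing on $[0,1]$, $G_p(1/2)=0$, and $G_p(1)=r(p)$.*

*Proof.* Write $p=p_n$, $t=t_n(S)$, and $u=pt+q(1-t)$. A correct answer multiplies $\mu_n(S)$ by $2u$, and a wrong answer multiplies it by $2(1-u)$. The drift is therefore
$$G_p(t):=p\log(2u)+q\log(2(1-u)).$$
As $t$ increases from 0 to 1, $u$ increases from $q$ to $p$. The derivative in $u$ has the sign of $p-u$, so $G_p$ is strictly increasing. Finally, $t=1/2$ gives $u=1/2$, and $t=1$ gives $u=p$. □

*Proof of Theorem 2.* Fix $a\in(0,x^*)$, and put
$$I=(a,x^*),\qquad J=(0,x^*),\qquad D_n=\log\frac{\mu_n(J)}{\mu_n(I)}\ \ge\ 0.$$
There are three cases.

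- If $X_n\ge x^*$, both masses are multiplied by the same factor, so $D_{n+1}=D_n$.
- If $a<X_n<x^*$, both intervals meet the root side in the same set $(X_n,x^*)$. Since $\mu_n(I)\le\mu_n(J)$, we have $t_n(J)\le t_n(I)$. By Lemma 1, the drift of $D_n$ is at most 0.
- If $X_n\le a$, then $t_n(I)=1$. Also $t_n(J)\le1/2$, because $J$ contains the whole of the other side, which has mass $1/2$. By Lemma 1, the drift of $D_n$ is at most $-r(p_n)$.

Taking expectations and summing gives
$$0\le\mathbb E[D_N]\le D_0-\mathbb E\sum_{n<N}r(p_n)\mathbb 1\{X_n\le a\}.$$
Letting $N\to\infty$ proves (1).

By hypothesis, $r(p(x))$ is bounded below by a positive constant for $x\le a$. The number of queries in $(0,a]$ thus has finite expectation, and so is almost surely finite. Applying this to every rational $a\in(0,x^*)$ gives $\liminf X_n\ge x^*$ almost surely. The reflection $x\mapsto1-x$ gives $\limsup X_n\le x^*$. □

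## 5 CONCLUSIONS AND FURTHER RESEARCH

Consistency of probabilistic bisection follows from one monotonicity property: the larger the share of an interval's mass on the root side, the faster its log-mass grows on average. Comparing two nested intervals turns this into an explicit bound on the expected number of distant queries. The argument leaves two questions unanswered.

- For which $p$ and $x^*$ does the full sequence of medians attain the exponent $r(p)$ of Theorem 3(ii)?
- What is the exact rate of convergence when $p(x)\to1/2$ at the root?

## A PROOFS FOR CONSTANT ACCURACY

*Proof of Theorem 1.* This is the standard entropy calculation for a channel with feedback; see Jedynak, Frazier, and Sznitman (2012) for a more general result. Let $H$ denote entropy. By conditioning on any independent randomization, we may assume that the policy is deterministic. It then has finitely many possible query points, so almost surely none equals $X^*$.

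Let $Y=(Y_0,\ldots,Y_{N-1})$. Write $\pi(y)$ for its mass function and $\pi(y\mid x)$ for its mass function given $X^*=x$. Bayes' rule gives $f_N(x)=f_0(x)\pi(Y\mid x)/\pi(Y)$. The likelihood $\pi(Y\mid X^*)$ has a factor $p$ for each correct answer and $q$ for each wrong one. Hence
$$\mathbb E[H(f_N)]=-\mathbb E\log f_N(X^*)=H(f_0)-N(p\log p+q\log q)-H(Y).$$
Only $H(Y)$ depends on the policy, and $H(Y)\le N$. The median policy attains this bound, since each of its answers is a fair coin given the earlier ones. □

*Proof of Theorem 3.* (i) On $\{\tau>n\}$ we have $t_n(A)=1$ and $p_n=p$. Lemma 1 gives
$$0\ge\mathbb E\log\mu_{N\wedge\tau}(A)=\log\mu_0(A)+r(p)\,\mathbb E[N\wedge\tau].$$
Now let $N\to\infty$.

(ii) We use the random walk followed by the log-density at the root, as in Waeber (2013). Let $L_n$ be the product over $m<n$ of factors equal to $2p$ if $U_m<p$ and to $2q$ otherwise. By the strong law of large numbers, $n^{-1}\log L_n\to r(p)$ almost surely.

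Choose $\beta>0$ with $\mu_0\{x:|x-x^*|<\delta\}\ge\beta\delta$ for all $\delta\in[0,1]$. If $M_n>0$, the points within distance less than $M_n$ of $x^*$ have been on the root side of every query so far. Their mass has therefore been multiplied by exactly $L_n$. Thus $\beta M_nL_n\le1$, which proves the claim. □

To see why (ii) needs a condition on the prior, first take the uniform prior. The points $X_0,\ldots,X_n$ lie in a set of at most $2^{n+1}$ points that does not depend on the root. By the Borel–Cantelli lemma, almost every root $u^*$ therefore has $M_n\ge3^{-n}$ eventually. Fix such a $u^*$, and choose a prior with $F_0(x^*)=u^*$ and $|F_0(x)-u^*|=|x-x^*|^k$ near $x^*$, setting $f_0(x^*)=1$ to keep it positive. Then $(F_0(X_n))$ is a run with uniform prior and root $u^*$. So for this prior $M_n\ge3^{-n/k}$ eventually, and the conclusion of (ii) fails for large $k$.

*Proof of Theorem 4.* For $p=1$ the algorithm is ordinary bisection in the coordinate $F_0(x)$, and both claims are immediate. Assume $p<1$, write $G=G_p$ and $r=r(p)$, and define the positive constants
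$$\kappa=\min\Big\{r,\ G\big(1-\tfrac1{2p}\big)-G(0)\Big\},\qquad \ell=-\log(2q),\qquad \lambda=\frac{\kappa q}{\ell+r}<1,\qquad\gamma=\lambda r.$$
Take $a$, $I$, $J$ as in Section 4. Put $K=(0,a]$, $w_n=\mu_n(J)$, and
$$\Phi_n=\log\frac{\mu_n(K)}{\mu_n(I)}-\lambda\log w_n-\kappa\,\mathbb 1\{w_n\ge p\}.$$
We claim that $\Phi_n$ has drift at most $-\gamma$ when $X_n\ne x^*$.

The three cases in Section 4 give $t_n(J)\le t_n(I)$. Since $t_n(J)$ is a weighted average of $t_n(K)$ and $t_n(I)$, also $t_n(K)\le t_n(J)$. The first term of $\Phi_n$ therefore has drift $G(t_n(K))-G(t_n(I))\le0$.

If $w_n\ge p$, then $X_n<x^*$ and
$$t_n(J)=1-\frac1{2w_n}\in\Big[1-\frac1{2p},\ \frac12\Big].$$
Moreover, either $t_n(I)=1$ or $t_n(K)=0$. In both cases the first term has drift at most $-\kappa$. Adding the other two terms, we find that the drift of $\Phi_n$ is at most
$$-\lambda G(t_n(J))-\kappa\,\mathbb P(w_{n+1}\ge p\mid\mathscr F_n). \tag{2}$$

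If $X_n>x^*$, then $t_n(J)=1$, so (2) is at most $-\lambda r=-\gamma$. If $X_n<x^*$, a wrong answer has probability $q$ and gives $1-w_{n+1}=2q(1-w_n)\le q$. Since $G\ge-\ell$, expression (2) is then at most $\lambda\ell-\kappa q=-\gamma$. This proves the claim.

If the search stops, continue $\Phi$ by the rule $\Phi_{n+1}=\Phi_n-\gamma$. Each update multiplies masses by factors in $[2q,2p]$. Thus $\Phi_n+\gamma n$ is a supermartingale whose increments are bounded in absolute value by some $b$ depending only on $p$. The Azuma–Hoeffding inequality (Azuma 1967) says that, at time $n$, such a process exceeds its initial value by $s>0$ or more with probability at most $\exp(-s^2/(2nb^2))$. With $\eta=\gamma^2/(8b^2)$, it follows that
$$\mathbb P(\Phi_n\ge\Phi_0-\gamma n/2)\le e^{-\eta n}. \tag{3}$$
As long as the search has not stopped, the definition of $\Phi_n$ also gives
$$\Phi_n\ge\log F_n(a)-\kappa. \tag{4}$$

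(i) By (3) and the Borel–Cantelli lemma, $\Phi_n\to-\infty$ almost surely. By (4), $F_n(a)\to0$ unless the search stops. Apply this to all rational $a\in(0,x^*)$, use the monotonicity of $F_n$, and reflect.

(ii) Fix $n$, and put $\delta=2^{1+\kappa-\gamma n/2}$ and $a=x^*-\delta$. If $a\le0$, the event $X_n\le a$ is impossible. Otherwise, since $\lambda<1$,
$$\Phi_0\le\log(x^*/\delta)-\lambda\log x^*\le-\log\delta=\gamma n/2-1-\kappa.$$
On $\{X_n\le a\}$ the search has not stopped and $F_n(a)\ge1/2$. So (4) gives $\Phi_n\ge-1-\kappa\ge\Phi_0-\gamma n/2$, and (3) gives $\mathbb P(X_n\le x^*-\delta)\le e^{-\eta n}$. Together with the reflected bound, this yields
$$\mathbb E|X_n-x^*|\le2^{1+\kappa-\gamma n/2}+2e^{-\eta n}.$$
Take $\rho=\max\{2^{-\gamma/2},e^{-\eta}\}$. For $1<c<1/\rho$, the series $\sum_nc^n|X_n-x^*|$ has finite expectation, so its terms tend to zero almost surely. □
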